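# The Convergence of Resolvent Splitting Algorithms is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an algorithm that seeks a zero of a sum of $m$ maximal monotone operators by evaluating each resolvent once per iteration and forming linear combinations with constant rational coefficients. We show that no procedure can decide, from the coefficients, whether such an algorithm converges weakly on every solvable problem in every Hilbert space. This holds for one fixed, large value of $m$ and a fixed number of stored vectors. It is equally undecidable whether the worst-case residual, taken over all finite dimensions, tends to zero. Both results persist for convex programs $\min f(x)+g(Mx)$, where $f$ and $g$ are block separable and $M$ is a fixed matrix. Thus the convergent splitting algorithms cannot be classified as instances of the proximal point algorithm, or as members of any other effectively recognizable family.

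## 1. Introduction

Eckstein [8] showed that the Lions-Mercier algorithm [10], and with it the alternating direction method, is an instance of the proximal point algorithm. He arranged these methods and Spingarn's [17] into a taxonomy, and left room for other constructions of the same kind. Many have since been found to fit the pattern [6]. This report asks whether the taxonomy can ever be completed.

For small amounts of storage, much is known. Ryu [14] proved that the relaxed Lions-Mercier method is essentially the only always-convergent splitting of two operators that stores one vector and evaluates each resolvent once. He also raised the problem of characterizing convergent splittings more generally. Malitsky and Tam [11] showed that $m$ operators require $m-1$ stored vectors, and Åkerman, Chenchene, Giselsson and Naldi [1] found all the averaged methods attaining this bound. For larger storage there are sufficient conditions [13], [19].

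We demonstrate that, with enough operators and storage, no effective characterization exists. From an input to a universal counter machine we construct a splitting algorithm that converges on every solvable problem if and only if the machine halts (Propositions 4 and 5). The construction uses a fixed but large $m$ and stores $78m$ vectors. It says nothing about $m=2$ or about minimal storage.

Stability is known to be undecidable for switched and saturated linear systems [4], [5]. Those proofs simulate a computation in a state space of fixed dimension. Here the dimension is unrestricted, so any two runs can be superposed in orthogonal subspaces. This is why the worst case over a fixed number of iterations is a semidefinite program [15], and it means that a simulation must survive convex combination. We obtain one by writing the computation as the optimality conditions of an infinite linear program. We then store step $t$ of the computation in the inner products of iterates that are about $3t$ iterations apart.

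## 2. Foundations

Let $\mathcal H$ be a real Hilbert space. Real matrices act on tuples of elements of $\mathcal H$ in the usual way, and a subspace $\mathcal V\subseteq\mathbb R^m$ is identified with the corresponding subspace of $\mathcal H^m$. Given maximal monotone operators $A_1,\dots,A_m$ on $\mathcal H$, we consider Spingarn's problem
$$\text{find } x\in\mathcal V,\ a\in\mathcal V^\perp \text{ such that } a_j\in A_jx_j \text{ for all } j. \tag{1}$$
When $\mathcal V$ is the diagonal, this is the problem of finding a zero of $A_1+\dots+A_m$.

A *splitting algorithm* is an iteration $z^{k+1}=Tz^k$ on $\mathcal H^d$, where $T$ is computed by a fixed sequence of linear combinations and one evaluation of each resolvent $(I+A_j)^{-1}$. It is *rational* if its coefficients are. The evaluations in iteration $k$ produce pairs $(x_j^k,a_j^k)\in A_j$.

We call the algorithm *convergent* if, for every $\mathcal H$, every solvable problem (1) and every $z^0$, the sequence $\{z^k\}$ converges weakly to a fixed point and $\{(x^k,a^k)\}$ converges weakly to a solution. Its *worst-case residual* is
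$$\epsilon_K=\sup\ \min_{0\le k\le K}\|z^{k+1}-z^k\| ,$$
where the supremum is over all finite-dimensional problems and all $z^0$ within distance 1 of a fixed point.

The map $R_j=2(I+A_j)^{-1}-I$ is nonexpansive with full domain [2]. Let $R$ apply $R_j$ to the $j$th component, and let $U$ be the orthogonal reflection in $\mathcal V$. If $y=x+a$ and $w=x-a$, then (1) says precisely that $w=Ry$ and $y=Uw$.

We write $\zeta$ both for a complex variable and for the shift $(\zeta v)^k=v^{k+1}$. The algorithms we construct have the form
$$y^k=(\Gamma v)^k,\qquad w^k=Ry^k,\qquad (\Lambda v)^k=w^k\qquad(k\ge0). \tag{2}$$
Here $\Gamma$ and $\Lambda$ are real matrix polynomials in $\zeta^{-1}$ of degree at most $N$, such that

- $\Gamma$ has no constant term;
- $\Lambda$ is invertible for $|\zeta|\ge1$, including $\zeta=\infty$;
- $\Gamma(1)=U\Lambda(1)$.

The state is $z^k=(v^{k-1},\dots,v^{k-N})$, and the last equation in (2) is solved for $v^k$. The filter $\Lambda^{-1}$ is causal and has summable coefficients. By the third condition, fixed points correspond exactly to solutions of (1). For example, $\Gamma=\zeta^{-1}U$ and $\Lambda=(2-\zeta^{-1})I$ give the Lions-Mercier iteration $v^k=\frac12(I+RU)v^{k-1}$.

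We use the abbreviations
$$S_h=\zeta^h+\zeta^{-h},\qquad \Delta_h=2-S_h,\qquad \Delta=\Delta_1,\qquad \nabla=1-\zeta^{-1}.$$
A *symmetric polynomial* is a real polynomial in $S_1$. On the unit circle, $\Delta_h=|1-\zeta^h|^2$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3. A Convergence Criterion

The usual analysis of the proximal point algorithm compares each iterate with a solution. We shall also compare iterates with one another. For $|\zeta|=1$ and $v\in\mathbb C^m$, define
$$q_j=|(\Gamma(\zeta)v)_j|^2-|(\Lambda(\zeta)v)_j|^2 .$$
A *weight* is an $m$-tuple $\mu$ of finite sums
$$\mu_j=\mu_{j0}+\sum_{h\ge1}\mu_{jh}\Delta_h,\qquad \mu_{j0}>0,\quad\mu_{jh}\ge0 .$$
We write $\mu\cdot q=\sum_j\mu_jq_j$. Weights are symmetric Zames-Falb multipliers, and the factorization argument below is adapted from [20].

**Proposition 1.** Let $G=\Gamma\Lambda^{-1}$. Suppose that $UG'(1)$ has negative definite symmetric part, and that some weight satisfies
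$$\mu\cdot q\le-c\,\Delta^5|v|^2\qquad\text{for all } |\zeta|=1,\ v\in\mathbb C^m. \tag{3}$$
Then (2) is convergent, $\|z^{k+1}-z^k\|\to0$ on every solvable problem, and $\epsilon_K\to0$.

*Proof.* Translate a given fixed point to the origin, so that $R0=0$. Put $v^k=0$ for $k<-N$, and define $y=\Gamma v$ and $w=\Lambda v$ at negative times as well.

Each $\mu_j$ is positive on the unit circle. By the Fejér-Riesz theorem, $\mu_j=|\Phi_j|^2$ for a real polynomial $\Phi_j$ in $\zeta^{-1}$ having a causal inverse with summable coefficients. Let $\Phi=\operatorname{diag}(\Phi_j)$. For every square-summable sequence $s$,
$$\|\Phi_js\|^2=\mu_{j0}\sum_k\|s^k\|^2+\sum_{h\ge1}\mu_{jh}\sum_k\|s^{k+h}-s^k\|^2. \tag{4}$$
Fix $K$ exceeding the degree of $\mu$, and let $P_K$ set all terms after time $K$ to zero.

First let $\bar y=\Phi^{-1}P_K\Phi y$. Put $\bar w^k=R\bar y^k$ for $k\ge0$ and $\bar w^k=w^k$ for $k<0$. These sequences are square summable and agree with $y$ and $w$ up to time $K$. Expand $\|\Phi\bar y\|^2-\|\Phi\bar w\|^2$ by (4). Every term involving only nonnegative times is nonnegative, because each $R_j$ is nonexpansive. The remaining terms involve a fixed finite set of times and are bounded by $C\|z^0\|^2$. Hence
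$$\|P_K\Phi w\|^2+c\sum_{k=0}^K\big(\|y^k\|^2-\|w^k\|^2\big)\le\|P_K\Phi y\|^2+C\|z^0\|^2 .$$

Next let $\tilde v=\Lambda^{-1}\Phi^{-1}P_K\Phi w$. It agrees with $v$ up to time $K$, so $\Gamma\tilde v$ agrees with $y$ up to time $K+1$. Parseval's identity and (3), applied to $\tilde v$, give
$$\|P_{K+1}\Phi y\|^2+c\|P_K\nabla^5v\|^2\le\|P_K\Phi w\|^2 .$$
Adding the two inequalities, we obtain
$$\|(\Phi y)^{K+1}\|^2+c\|P_K\nabla^5v\|^2+c\sum_{k=0}^K\big(\|y^k\|^2-\|w^k\|^2\big)\le C\|z^0\|^2. \tag{5}$$
The constants depend only on the algorithm and the weight. It follows that $y^k$, then $w^k$, and then $v^k$ are bounded by $C\|z^0\|$, and that $(\nabla^5v)^k\to0$.

If $\|s^i\|\le C$ and $\|(\nabla^2s)^i\|\le\delta$ for $k\le i\le k+n$, then summing first differences gives $\|(\nabla s)^k\|\le2C/n+n\delta$. Applying this successively to $s=\nabla^3v,\nabla^2v,\nabla v,v$ shows that $(\nabla v)^k\to0$. When $\|z^0\|\le1$, inequality (5) also provides, among the first $K$ iterations, a stretch of length $\lfloor\sqrt K\rfloor$ on which $\|(\nabla^5v)^k\|\le CK^{-1/4}$. The same estimate then gives $\epsilon_K\to0$.

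Since $\Gamma(1)=U\Lambda(1)$, we have $y-Uw=\nabla Qv$ for a matrix polynomial $Q$ with $Q(1)=G'(1)\Lambda(1)$. Therefore
$$y^k-Uw^k\to0,\qquad \sum_{k\le K}(y^k-Uw^k)=G'(1)w^K+o(1). \tag{6}$$
In particular, $w^k-RUw^k\to0$. By the demiclosedness principle for nonexpansive maps [2], every weak cluster point of $\{w^k\}$ is a fixed point of $RU$.

Let $w'$ and $w''$ be two such cluster points. By (5), applied at the corresponding fixed points, the series
$$\sum_k\big(\|y^k-Uw'\|^2-\|w^k-w'\|^2\big)$$
and its analogue for $w''$ converge. The difference of their terms is $2\langle y^k-Uw^k,U(w''-w')\rangle$. By (6), the sequence $\langle UG'(1)w^K,w''-w'\rangle$ converges. Thus $\langle UG'(1)(w''-w'),w''-w'\rangle=0$, and $w'=w''$. So $\{w^k\}$ converges weakly, and the other sequences do so with it. ■

## 4. Counter Machines and Linear Inequalities

Fix a counter machine for which it is undecidable whether given initial counter values lead to the halting instruction [12]. The halting instruction jumps to itself. Every other instruction either increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not.

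Simulation of machines by piecewise linear maps is familiar [16], as is the encoding of finite circuits by linear programs [7]. The related termination problem for loops with linear constraints is studied in [3]. What we need is an infinite computation enforced by linear inequalities alone.

**Lemma 1.** From an input to the machine one can compute finitely many rational inequalities of the forms
$$\kappa\cdot u^t+\kappa'\cdot u^{t+1}+\kappa''\ge0\quad(\text{all }t\ge0),\qquad\qquad \kappa\cdot u^0+\kappa''\ge0, \tag{7}$$
which have a solution $u^0,u^1,\ldots\in[-1,1]^{n'}$ if and only if the machine never halts. The dimension $n'$ and the number of inequalities do not depend on the input.

*Proof.* Represent a configuration by the counter values and a 0-1 indicator for each instruction. For each branching instruction, the positive part of its indicator minus its counter is 1 exactly when the zero branch is being taken, and is 0 otherwise. The next configuration is a linear function of the present one and these positive parts. Multiplying the configuration at time $t$ by $2^{-t}$, we get a bounded sequence $\gamma^t$ satisfying
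$$e^t=\max(0,P_3\gamma^t),\qquad\gamma^{t+1}=P_1\gamma^t+P_2e^t$$
for fixed rational matrices $P_1,P_2,P_3$.

Let $\mathbf 1$ be a vector of ones and $\eta\in(0,1)$ a small rational number. Consider the following conditions on bounded sequences $\gamma,e,\alpha,\beta,p,r$, with $\gamma^0$ prescribed:
$$\begin{aligned}
&\gamma^{t+1}=P_1\gamma^t+P_2e^t, && e^t\ge0,\quad e^t\ge P_3\gamma^t,\\
&p^t=P_3^{\mathsf T}\alpha^t+\eta P_1^{\mathsf T}p^{t+1}, && \alpha^t\ge0,\quad\beta^t\ge0,\\
&\alpha^t+\beta^t=\mathbf 1+\eta P_2^{\mathsf T}p^{t+1}, && \alpha^t+\beta^t\ge\tfrac12\mathbf 1,\\
&r^t=\mathbf 1\cdot e^t+\eta r^{t+1}, && r^0=p^0\cdot\gamma^0 .
\end{aligned}$$
All of these are linear, since $\gamma^0$ is a constant. By direct calculation,
$$\mathbf 1\cdot e^t-p^t\cdot\gamma^t+\eta\,p^{t+1}\cdot\gamma^{t+1}=\alpha^t\cdot(e^t-P_3\gamma^t)+\beta^t\cdot e^t. \tag{8}$$
Multiply by $\eta^t$ and sum over $t$. The left side sums to $r^0-p^0\cdot\gamma^0=0$, so every nonnegative product on the right vanishes. As $\alpha^t+\beta^t>0$, this forces $e^t=\max(0,P_3\gamma^t)$. Thus $\gamma$ is the true run of the machine.

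Conversely, take the true run, and let $J_t$ be the diagonal 0-1 matrix marking the positive entries of $P_3\gamma^t$. Use maximum norms, put $C_0=2\|P_3^{\mathsf T}\|+1$, and choose $\eta$ so that $\eta C_0\|P_i^{\mathsf T}\|\le\frac12$ for $i=1,2$. The equations
$$p^t=P_3^{\mathsf T}J_t(\mathbf 1+\eta P_2^{\mathsf T}p^{t+1})+\eta P_1^{\mathsf T}p^{t+1}$$
then define a contraction on the sequences bounded by $C_0$. Take its fixed point, and set
$$\alpha^t=J_t(\mathbf 1+\eta P_2^{\mathsf T}p^{t+1}),\qquad\beta^t=(I-J_t)(\mathbf 1+\eta P_2^{\mathsf T}p^{t+1}),\qquad r^t=\sum_{i\ge0}\eta^i\,\mathbf 1\cdot e^{t+i}.$$
The right side of (8) is zero, so $r^0=p^0\cdot\gamma^0$, and all the conditions hold.

The variables just constructed have a bound computable from the input. Rescale them into the unit cube, and add the condition that the indicator of the halting instruction be zero at all times. ■

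## 5. Inequalities Indexed by Lag

Monotonicity constrains two iterates symmetrically, and does not single out an initial time. We now put (7) in a form that reflects this.

Let $\mathcal S$ be the space of bounded even sequences $s:\mathbb Z\to\mathbb R$ with $s(0)=0$. Symmetric polynomials act on $\mathcal S$ by $p\circ s=p*s-(p*s)(0)$, where $*$ is convolution with the coefficients of $p$. For instance,
$$(S_l\circ s)(h)=s(h+l)+s(h-l)-2s(l).$$
One has $p\circ(p'\circ s)=(pp')\circ s$. Let $\iota\in\mathcal S$ equal 1 at every $h\ne0$, and let $\delta_l$ be the indicator of $\{l,-l\}$. Then $-S_l\circ\iota=\delta_l$.

Our unknowns are $X_0,X_1,\dots,X_n\in\mathcal S$. We also denote $X_1,\dots,X_n$ by $\pi_1$, $\pi_3$ and $Z=(Z_1,\dots,Z_{n'})$. Put
$$\theta=1+S_2+S_3,\qquad\Theta=\theta\circ X_0,\qquad D_l=-S_l\circ X_0 ,$$
and consider the following *rows*:

(a) $M_0D_1\ge0$, $\ \Theta\ge0$, and $D_l\ge0$ for $4\le l\le15$.

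(b) $\Theta+X_i\ge0$ for $1\le i\le n$, each listed twice.

(c) $(5-2S_l)\circ\pi_l=\frac1{32}(4D_{15}-2D_{15-l})$ for $l=1,3$, each written as two inequalities.

(d) $\pi_3\pm Z_i\ge0$ for $1\le i\le n'$.

(e) For each inequality of the first kind in (7),
$$\kappa\cdot(S_1\circ Z)+2\kappa'\cdot(S_2\circ Z)+\kappa''S_1\circ\pi_3+M_1\big((2S_2-S_1)\circ\pi_3+D_{14}\big)\ge0 .$$

(f) For each inequality of the second kind,
$$\kappa\cdot Z+\kappa''\pi_3+M_1\big(\pi_3-\tfrac1{32}D_{15}\big)\ge0 .$$

Here $M_1$ is a rational upper bound on all the sums $|\kappa|_1+2|\kappa'|_1+|\kappa''|$. The number $M_0$ is ten times the sum of the absolute values of all the Laurent coefficients in the rows other than the first.

We write the rows as $F\circ X\ge0$, where $F$ is a matrix of symmetric polynomials of degree at most 15. Because
$$1=(S_1^2+S_1-3)S_1-\theta, \tag{9}$$
rows (a) and (b) provide a left inverse $F^\flat$ of $F$ whose entries are symmetric polynomials. Call $X$ *feasible* if $F\circ X\ge0$ and $F\circ X$ vanishes at $h=2$ and $h=3$.

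**Lemma 2.** If the machine halts, the only feasible $X$ is zero. If it does not, there is a feasible $X$ with $X_0=\iota$ such that, for $i\ge1$,
$$X_i(h)=0\ \text{ for }|h|<15,\qquad|X_i(h)|\le\tfrac1{32},\qquad\sum_{h\in\mathbb Z}|X_i(h)|\le\tfrac18 .$$

*Proof.* Let $\pi_l^*\in\mathcal S$ equal $2^{-t}/32$ at $\pm(15+lt)$ for $t\ge0$, and zero elsewhere. When $X_0=\iota$, it satisfies (c). The bounded solution of (c) is unique, since convolution with $5-2S_l$ is invertible on bounded sequences and fixes constants.

Suppose that $X_0=\iota$ and $\pi_l=\pi_l^*$. Rows (d) say that $Z$ has the same support as $\pi_3^*$, or a smaller one, and that $Z(15+3t)=2^{-t}u^t/32$ with $u^t\in[-1,1]^{n'}$. At $h=16+3t$, the left side of (e) is
$$\tfrac1{32}2^{-t}\,(\kappa\cdot u^t+\kappa'\cdot u^{t+1}+\kappa'').$$
At $h=13$, $14$ and $17+3t$, the term containing $M_1$ dominates the others. At all other positive $h$, the row vanishes. Similarly, (f) expresses the initial inequality at $h=15$ and holds automatically elsewhere. Rows (a) and (b) hold, and every row vanishes at $h=2,3$. So, for these $X_0$ and $\pi_l$, feasibility is equivalent to (7). This proves the second statement.

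For the first, it suffices to show that feasibility forces $X_0=\sigma\iota$ for some $\sigma$. Indeed, then $\sigma=D_1(1)\ge0$ and $\pi_l=\sigma\pi_l^*$. If $\sigma=0$, then $X=0$ by (d). If $\sigma>0$, then $X/\sigma$ yields a solution of (7).

Put $\sigma=X_0(1)$ and $\tau=X_0(2)-\sigma$. Rows (a) give
$$X_0(l+h)+X_0(l-h)=2X_0(l)\qquad(h=2,3;\ \ l=1,4,5,\dots,15).$$
The cases $l=1,4,5$ show that the values of $X_0-\sigma$ at $3,4,5,6,7,8$ are $0,-\tau,-\tau,-3\tau,-2\tau,-3\tau$. The case $l=6$, $h=2$ gives $X_0(8)-\sigma=-5\tau$, so $\tau=0$. Continuing with $h=2$, we find that $X'=X_0-\sigma\iota$ vanishes for $|h|\le17$.

Let $Y=\pi_1-\sigma\pi_1^*$ and $\rho=(2S_{14}-4S_{15})/32$. By (c),
$$(5-2S_1)\circ Y=\rho*X' .$$
Rows (a) and (b) give $Y(2)=0$. The equation at $h=1$ then reads $9Y(1)=0$. Multiply the equation at $h$ by $2^{-h}$ and sum over $h\ge1$. The left side sums to zero, because $5-2S_1$ vanishes at $\zeta=2$. The right side sums to $\rho(2)\sum_{h\ge1}2^{-h}X'(h)$, and $\rho(2)\ne0$. Hence $\sum_{h\ge1}2^{-h}X'(h)=0$.

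Finally, $D_1-\sigma\delta_1=-S_1*X'$ is nonnegative for $h\ge1$, and its sum against $2^{-h}$ is $-\frac52\sum_{h\ge1}2^{-h}X'(h)=0$. It therefore vanishes, and $X'=0$ by induction on $h$. ■

## 6. The Splitting Algorithm

We assign one operator to each row of $F$ outside (b), and a pair of operators to each row in (b). One further operator receives the last index $m$. The number $m$ does not depend on the input. We take $\mathcal V$ to be the diagonal, so that $U=\frac2m\mathbf 1\mathbf 1^{\mathsf T}-I$.

For $\xi=(\xi_0,\dots,\xi_n)$, define $b_1,\dots,b_m$ as follows. If $j$ alone belongs to row $r$, let $b_j=(F\xi)_r$. The two copies of the row $\Theta+X_i$ are labelled $t=4$ and $t=5$, and the pair $j^+,j^-$ belonging to copy $t$ has
$$b_{j^\pm}=\tfrac12(\theta\xi_0+\xi_i\pm\zeta^{-t}\xi_i).$$
Lastly, $b_m=-\sum_{j<m}b_j$. Define a Laurent polynomial matrix $W$ by $W\xi=\xi_0\mathbf 1-b$. Then $UW\xi=\xi_0\mathbf 1+b$.

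We can recover $\xi_0$ as the mean of the entries of $W\xi$, and then $\xi_i=b_{j^+}+b_{j^-}-\theta\xi_0$, using the pair with $t=4$. This gives a left inverse $W^\flat$ of degree 3. Let
$$E=I-WW^\flat,\qquad E^*(\zeta)=E(\zeta^{-1})^{\mathsf T},$$
and compute a rational $\varepsilon>0$ with $4\varepsilon\|E\|^2\le1$ on the unit circle.

Let $\Pi$ be the orthogonal projection onto the span of the differences of the coordinate vectors within each pair. Then $B=I+(\zeta^{-1}-1)\Pi$ is unitary on the circle. Put
$$H=\tfrac18(4+3\zeta^{-1}+\zeta^{-2}).$$
Our algorithm is (2) with
$$\Lambda=\operatorname{diag}(1,\dots,1,H),\qquad\Gamma=\zeta^{-38}\Lambda BU(I-\varepsilon\Delta E^*E). \tag{10}$$

The zeroes of $H$ have modulus $\frac12$, and $\Gamma(1)=U=U\Lambda(1)$. Since $E$ has degree at most 18, $\Gamma$ involves only $\zeta^{-1},\dots,\zeta^{-78}$. So (10) is a rational splitting algorithm storing $78m$ vectors. As $\Delta$ has a double zero at $\zeta=1$,
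$$\|G'(1)+38U\|\le2\|\Lambda'(1)\|+\|B'(1)\|=\tfrac94 .$$
The first hypothesis of Proposition 1 therefore holds for every input.

We record some identities. The filter $H$ was chosen so that
$$64|H|^2=26+15S_1+4S_2,\qquad64\,\Delta|H|^2=7\Delta_2+4\Delta_3. \tag{11}$$
Let $\mu^\circ=(|H|^2,\dots,|H|^2,1)$. Then $\mu^\circ\cdot q=|H|^2\big(|(I-\varepsilon\Delta E^*E)v|^2-|v|^2\big)$, so
$$-C\Delta|Ev|^2\le\mu^\circ\cdot q\le-c\Delta|Ev|^2. \tag{12}$$

Now suppose $v=W\xi$, so that $Ev=0$. For every row $r$,
$$\sum_{j\text{ in row }r}q_j=4\operatorname{Re}\big(\bar\xi_0(F\xi)_r\big). \tag{13}$$
This follows from $|\xi_0+b_j|^2-|\xi_0-b_j|^2=4\operatorname{Re}(\bar\xi_0b_j)$, since $B$ preserves the sum of squares within each pair.

For a pair, the entries of $\Lambda v$ are $\frac12((2-\theta)\xi_0-\xi_i\mp\zeta^{-t}\xi_i)$. Those of $\zeta^{38}\Gamma v$ are $\frac12((2+\theta)\xi_0+\xi_i\pm\zeta^{-t-1}\xi_i)$. Hence
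$$q_{j^+}-q_{j^-}=\tau_t|\xi_i|^2+\operatorname{Re}(\chi_t\bar\xi_0\xi_i), \tag{14}$$
where
$$\tau_t=\tfrac12(S_{t+1}-S_t),\qquad\chi_t=\zeta^{-t}\big((2+\theta)\zeta^{-1}+2-\theta\big).$$

## 7. Relationship to the Halting Problem

We treat the two behaviors of the machine in turn.

**Proposition 2.** If the machine halts, then algorithm (10) has a weight satisfying (3).

*Proof.* We first satisfy (3) without regard to the signs of the $\mu_{jh}$, and then use Lemma 2 to correct the signs.

*Step 1.* On the range of $W$, (9) and (13) express $|\xi_0|^2$ as a combination of the $q_j$ with symmetric polynomial coefficients. For $\zeta=e^{i\omega}$,
$$\frac{\tau_t}{\Delta}=-\frac{\sin((2t+1)\omega/2)}{2\sin(\omega/2)} .$$
These polynomials have no common zero for $t=4,5$, so $\tau_4^2+\tau_5^2\ge c\Delta^2$. Multiply (14) by $-\tau_t$ and add the two copies. The result is at most
$$-c\Delta^2|\xi_i|^2+C\Delta|\xi_0||\xi_i|\le-\tfrac c2\Delta^2|\xi_i|^2+C'|\xi_0|^2 .$$
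Sum over $i$ and subtract a large multiple of $|\xi_0|^2$. We obtain a tuple $\mu^1$ of symmetric polynomials with $\mu^1\cdot q\le-c\Delta^2|\xi|^2$ on the range of $W$.

A general $v$ equals $W(W^\flat v)+Ev$, so in general
$$\mu^1\cdot q\le-c\Delta^2|v|^2+C|Ev||v| .$$
For any $\delta>0$ we have $\Delta^3|Ev||v|\le\delta\Delta^5|v|^2+\Delta|Ev|^2/(4\delta)$. By (12), it follows that $\mu^2=L\mu^\circ+\Delta^3\mu^1$ satisfies (3) when $L>0$ is large. We can write
$$\mu_j^2=L+\sum_{h=1}^{h_0}\mu^2_{jh}\Delta_h ,$$
but some coefficients may be negative.

*Step 2.* Let $\mathcal N$ be the vector space of tuples
$$\Delta p\,\mu^\circ+\Delta^4\tilde\nu .$$
Here $p$ is a symmetric polynomial, $\nu$ is a row vector of symmetric polynomials with $\nu F=0$, and $\tilde\nu$ gives each $j<m$ the entry of $\nu$ for its row, with $\tilde\nu_m=0$. Each $\mu\in\mathcal N$ has a unique expansion $\mu_j=\sum_{h\ge1}\mu_{jh}\Delta_h$. We claim that, for every $(j,h)$, some $\mu\in\mathcal N$ has all its coefficients nonnegative and $\mu_{jh}>0$.

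Pair such tuples with tuples of even sequences vanishing at 0 by $\langle\mu,s\rangle=\sum\mu_{jh}s_j(h)$. Since $S_l\Delta_h=\Delta_{h+l}+\Delta_{h-l}-2\Delta_l$, we have $\langle p\mu,s\rangle=\langle\mu,p\circ s\rangle$.

Suppose the claim fails for $(j,h)$. By Farkas' lemma, for every $K\ge h+2$ there is an $s\ge0$, defined for lags up to $K$, that has $s_j(h)>0$ and annihilates all members of $\mathcal N$ of degree at most $K$. Put $\sigma=\sum_{i<m}s_i$. Orthogonality to $\Delta\mu^\circ$ and (11) give
$$64s_m(1)+7\sigma(2)+4\sigma(3)=0,$$
so $\sigma(2)=\sigma(3)=0$. Orthogonality to $\Delta_l\mu^\circ$ then gives
$$s_m(l)+(|H|^2*\sigma)(l)=\tfrac{30}{64}\sigma(1)\qquad(1\le l\le K-2).$$
The coefficients of $|H|^2$ are nonnegative, and the central one is $\frac{26}{64}$. Thus $s_i(l)\le2\sigma(1)$ for all $i$ and all $l\le K-2$. In particular, $\sigma(1)>0$.

Normalize so that $\sigma(1)=1$, and pass to a pointwise limit as $K\to\infty$. We obtain $s\in\mathcal S^m$ with $s\ge0$, $\sigma(1)=1$ and $\sigma(2)=\sigma(3)=0$, annihilating all of $\mathcal N$.

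Let $\bar s_r$ be the sum of the $s_j$ belonging to row $r$. Orthogonality to every $\Delta_l\Delta^3\tilde\nu$ shows that $\Delta^3\circ(\nu\circ\bar s)=0$ whenever $\nu F=0$. The action of $\Delta$ on $\mathcal S$ is injective, because a bounded sequence with constant second difference is constant. So $\nu\circ\bar s=0$. Taking for $\nu$ the rows of $I-FF^\flat$, we get $\bar s=F\circ X$ with $X=F^\flat\circ\bar s$. This $X$ is feasible and nonzero, contrary to Lemma 2. The claim follows.

*Step 3.* By the claim, there is a $\mu^3\in\mathcal N$ such that $\mu^2+\mu^3$ is a weight. By (13), $\tilde\nu\cdot q$ vanishes on the range of $W$, so $|\tilde\nu\cdot q|\le C|Ev||v|$. Together with (12), this gives, for any $\delta>0$,
$$\mu^3\cdot q\le C\Delta^2|Ev|^2+C\Delta^4|Ev||v|\le\delta\Delta^5|v|^2+C_\delta\Delta^2|Ev|^2 .$$
Choose $\delta$ to be half the constant with which $\mu^2$ satisfies (3). By (12), $\mu^2+\mu^3+L'\Delta\mu^\circ$ satisfies (3) for large $L'$. By (11), it is still a weight. ■

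For the other case we construct a run whose inner products are invariant under the shift. Kharitenko and Scherer [9] use periodic runs of this kind as obstructions to Zames-Falb multipliers.

**Proposition 3.** If the machine does not halt, there are maximal monotone operators on a separable Hilbert space, with $0\in A_j0$ for all $j$, and a run of (10) in which $\{x^k\}$ has no weak limit and $\|z^{k+1}-z^k\|\ge\sqrt2$ for all $k$. Furthermore, $\inf_K\epsilon_K$ has a positive lower bound computable from the input.

*Proof.* Take $X$ from Lemma 2, and put $\hat X_i=\sum_hX_i(h)\zeta^h$ for $i\ge1$. On the unit circle, $\hat X_i$ is real and $|\hat X_i|\le\frac18$.

Let $\mathcal H_0$ be the real Hilbert space of square-integrable functions $\phi$ from the circle, with normalized measure, to $\mathbb C^{n+1}$ such that $\phi(\bar\zeta)=\overline{\phi(\zeta)}$. With $\mathbf e_0,\dots,\mathbf e_n$ the coordinate vectors of $\mathbb C^{n+1}$, set
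$$\xi_0=\mathbf e_0,\qquad\xi_i=-\hat X_i\mathbf e_0+\big(\tfrac1{64}-\hat X_i^2\big)^{1/2}\mathbf e_i .$$
Define $v^k=\zeta^kW\xi$, $y^k=\zeta^k\Gamma W\xi$ and $w^k=\zeta^k\Lambda W\xi$. These satisfy the two linear relations in (2).

Formulas (12)-(14) apply, with products read as inner products in $\mathbb C^{n+1}$. Let $\hat q_j(h)$ be the Fourier coefficients of the resulting function $q_j$. Then
$$\langle y_j^k,y_j^l\rangle-\langle w_j^k,w_j^l\rangle=\hat q_j(k-l). \tag{15}$$
Put $s_j(h)=\hat q_j(0)-\hat q_j(h)$. We show that $s_j\ge0$ for every $j$.

By (13), the $s_j$ belonging to row $r$ sum to $4(F\circ X)_r$. This settles the rows with a single operator.

For a pair, the sum is $4(\Theta+X_i)$. It vanishes at $h=0,\pm2,\pm3$ and exceeds 3 elsewhere. By (14), the difference of the two functions $q_j$ is $\tau_t/64-\hat X_i\operatorname{Re}\chi_t$. The polynomial $\chi_t$ has degree at most 9, and the absolute values of its coefficients sum to at most 12. So the Fourier coefficients of this difference vanish for $|h|\le3$ and are everywhere less than 1 in absolute value. Hence $s_{j^\pm}\ge0$.

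For the last operator, (12) gives $s_m=-|H|^2\circ\sigma$, where $\sigma=\sum_{j<m}s_j$. By the choice of $M_0$,
$$\sigma=4(M_0\delta_1+\sigma'),\qquad0\le\sigma'\le M_0/5,\qquad\sigma'(2)=\sigma'(3)=0 .$$
By (11), $64(|H|^2*\sigma)$ equals $30\sigma(1)\ge120M_0$ at both $h=0$ and $h=1$. For $h\ge2$ it is at most $4(15+\frac{64}5)M_0<120M_0$. Thus $s_m\ge0$.

Letting $h\to\infty$ shows also that $\hat q_j(0)\ge0$. Put $x=(y+w)/2$ and $a=(y-w)/2$. By (15),
$$\langle x_j^k-x_j^l,a_j^k-a_j^l\rangle=\tfrac12s_j(k-l)\ge0,\qquad\langle x_j^k,a_j^k\rangle=\tfrac14\hat q_j(0)\ge0 .$$
So the pairs $(x_j^k,a_j^k)$, together with $(0,0)$, form a monotone set. For any maximal monotone extensions $A_j$, our sequences are a run of (10).

The mean of the entries of $v^k$ is $\zeta^k\mathbf e_0$, so every step has length at least $\sqrt2$. The norm of $z^0$ has a computable upper bound. Any finite part of the run lies in a finite-dimensional subspace, in which the extensions may be taken instead. Rescaling gives the bound on $\epsilon_K$.

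To exclude weak convergence we add one coordinate. Let $j^*$ be the operator of the row $\Theta\ge0$, for which $\frac14\hat q_{j^*}(0)=1$. On $\mathbb R$, let $\psi(x)=\sqrt{1+x^2}-x$. This function is convex, and
$$\psi>0,\qquad\psi'<0,\qquad\psi(x)-x\psi'(x)\le1. \tag{16}$$
Run (10) from zero on the scalar problem with $A_{j^*}=\psi'$ and all other operators zero. If its points $x^k$ converged, so would $a^k$, $w^k$ and $v^k$. The limit would give a solution of (1), which is impossible because $\psi'<0$.

Now take the direct sum of the two runs in $\mathcal H_0\oplus\mathbb R$. Its pairs remain monotone with respect to one another. They remain monotone with respect to $(0,0)$ because $1+x\psi'(x)\ge0$ by (16). Maximal monotone extensions give the required problem. ■

Propositions 1-3 together give the main result.

**Proposition 4.** There is an integer $m$ such that neither of the following can be decided, given the coefficients of a rational splitting algorithm for $0\in(A_1+\dots+A_m)x$ that stores $78m$ vectors:

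(i) whether the algorithm is convergent;

(ii) whether $\epsilon_K\to0$.

*Proof.* Algorithm (10) is computable from the input to the machine. It has both properties if the machine halts, and neither if it does not. ■

**Corollary 1.** Every decidable family of convergent rational splitting algorithms omits infinitely many convergent algorithms of this size.

*Proof.* Otherwise, the family and a finite table of exceptions would decide (i). ■

The corollary applies to any fixed convergence test expressed by polynomial equations and inequalities in the coefficients and finitely many auxiliary real numbers, since such tests are decidable [18]. One example is the existence of a positive definite matrix in whose metric $T$ is always firmly nonexpansive, which is the condition that makes an algorithm an instance of the proximal point algorithm. Another is the existence of a quadratic Lyapunov certificate involving a prescribed number of consecutive iterations.

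**Corollary 2.** No total computable function assigns to each rational splitting algorithm and each rational $\delta>0$ an integer $K$ such that $\epsilon_K\le\delta$ whenever the worst-case residual tends to zero.

*Proof.* A finite run is characterized by finitely many monotonicity inequalities among vectors spanning a space of known dimension. So the statement $\epsilon_K\le\delta$ is decidable [18]. Apply the supposed function to (10), with $\delta$ half the bound in Proposition 3. Then $\epsilon_K\le\delta$ holds exactly when the machine halts. ■

## 8. Application to Convex Programming

The operators in Proposition 3 need not be subdifferentials. We now show that undecidability remains for the form of convex program to which the alternating direction method is applied in [8]:
$$\text{(P)}\qquad\min_{x\in\mathcal H^m}\ f(x)+g(Mx).$$
We take $f(x)=\sum_jf_j(x_j)$ and $g(x)=\sum_jg_j(x_j)$, with all $f_j$ and $g_j$ closed, proper and convex, and we fix $M=\frac2m\mathbf 1\mathbf 1^{\mathsf T}-I$.

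The optimality conditions of (P) are problem (1) for the $2m$ operators $\partial f_j,\partial g_j$ and the subspace $\{(x,Mx)\}$. Since $M$ is symmetric and orthogonal, the reflection in this subspace is
$$\begin{pmatrix}0&M\\M&0\end{pmatrix}.$$
In this section, convergence and $\epsilon_K$ refer only to programs (P) whose optimality conditions have a solution.

**Proposition 5.** For the $m$ of Proposition 4, both (i) and (ii) are undecidable for rational splitting algorithms for (P) that store $156m$ vectors.

*Proof.* With $\Gamma$ and $\Lambda$ from (10), use algorithm (2) with the matrices
$$\begin{pmatrix}0&\Gamma\\\Gamma&0\end{pmatrix},\qquad\begin{pmatrix}\Lambda&0\\0&\Lambda\end{pmatrix}.$$
The derivative estimate of Section 6 is unchanged. If the machine halts, use the weight from Proposition 2 on both halves. The required inequality is the sum of two copies of (3), so Proposition 1 applies.

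Suppose the machine does not halt, and let $v^k$ be the sequence in $\mathcal H_0$ from Proposition 3. In $\mathcal H_0\oplus\mathcal H_0$, use $(v^k,0)$ for the first half of the state and $(0,v^k)$ for the second. For each operator, all the inputs $y^k$ now lie in one summand and all the outputs $w^l$ in the other. By (15), either operator with index $j$ therefore has
$$\langle a_j^l,x_j^k\rangle=\tfrac14\hat q_j(k-l).$$

As before, add a scalar run, taking $f_{j^*}=\psi$ and all other functions zero. Its points do not converge, because the orthogonal complement of $\{(x,Mx)\}$ contains no vector with exactly one nonzero entry.

Fix one of the $2m$ operators, and let $(x^k,a^k)$ be its pairs in the combined run. For $f_{j^*}$, let $\phi^k$ be the value of $\psi$ at the scalar component of $x^k$. For the other functions, let $\phi^k=0$. The inequalities $s_j\ge0$ and $\hat q_j(0)\ge0$, the convexity of $\psi$, and (16) give
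$$\phi^k\ge\phi^l+\langle a^l,x^k-x^l\rangle,\qquad\phi^k\ge0,\qquad\phi^l-\langle a^l,x^l\rangle\le0 .$$
The vectors $a^l$ are bounded. Hence
$$x\mapsto\max\Big\{0,\ \sup_l\big(\phi^l+\langle a^l,x-x^l\rangle\big)\Big\}$$
is a finite Lipschitz convex function. It is minimized at 0 and has subgradient $a^k$ at $x^k$ for every $k$.

These functions define a program (P) whose optimality conditions hold at the origin, and on which the run has no weak limit. Omitting the scalar coordinate and restricting to the span of finitely many iterations gives $\inf_K\epsilon_K>0$. ■

## 9. Conclusion

The proximal point interpretation explains the convergence of a splitting algorithm through one inequality that can be checked from its coefficients. We have shown that no effective test accounts for all convergent splitting algorithms, either for sums of monotone operators or for block separable convex programs. When the machine halts, our algorithm does have a finite convergence proof of the kind given in Section 3, but the number of iterations that the proof must compare admits no computable bound.

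The construction needs many operators, and the divergent run lies in an infinite-dimensional space. We have not determined whether convergence is decidable for two operators with arbitrary storage. Nor have we settled the version that asks for convergence on each finite-dimensional problem, with no uniformity in the dimension.
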